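\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\inter}{int}

\begin{document}
\title{Resampled Wasserstein Barycenters of Gaussian Data: Nearly Maximal Support in High Dimension and Atomless Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Resampling replaces the Wasserstein barycenter of $N$ measures on $\R^D$ by that of $N$ empirical measures with $S$ points each. Some such barycenter has at most $N(S-1)+1$ atoms, and an algorithm of Heinemann, Munk and Zemel rests on the hypothesis that $S$ atoms are enough in practice. We study this question for the quadratic cost and standard Gaussian samples. If $N$ is fixed and sufficiently large, $S\to\infty$ and $D/\log^3S\to\infty$, then with probability tending to one every barycenter has at least $(1-40\log\log N/\log N)NS$ well separated atoms. Thus the general upper bound is nearly attained by typical samples. For fixed $D$ and $S$ we prove that the mass of the heaviest atom tends to zero almost surely as $N\to\infty$, provided that $D\ge3$ and $S\ge3$, or that $D=2$ and $S$ exceeds an absolute constant. In these cases no bounded number of atoms can approximate the optimal value with vanishing error.
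\end{abstract}

\section{Introduction}
The optimal transport (OT) barycenter of Agueh and Carlier \cite{AC} has become a standard way of averaging images, shapes and point clouds (see e.g., Peyr\'e and Cuturi \cite{PC}). For finitely supported data it solves a linear program, which is usually far too large to be written down. Free-support methods, such as that of Cuturi and Doucet \cite{CD}, avoid this program by fixing a number of atoms and optimising over their positions and weights. The number of atoms governs the cost of each iteration, and it decides whether the barycenter can be reached at all. In this paper we ask how large it must be when the data have been resampled.

\subsection{The Resampled Barycenter Problem}
Heinemann, Munk and Zemel \cite{HMZ} draw $S$ independent points $X^i_1,\dots,X^i_S$ from each of $N$ data measures $\mu_i$ on $\R^D$ and minimise the empirical \textbf{Fr\'echet functional}
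\[
\widehat F(\nu)=\frac1N\sum_{i=1}^NW_2^2(\mu_i^S,\nu),\qquad \mu_i^S=\frac1S\sum_{k=1}^S\delta_{X^i_k},
\]
where $W_2$ is the quadratic Wasserstein distance. By a \textbf{barycenter} we mean any minimiser of $\widehat F$ over the probability measures on $\R^D$.

We shall use the multi-marginal form of this problem. Label the sample points as $X_v$ by the \textbf{vertices} $v=(i,k)$. Let $V_i$ be the set of vertices of the $i$-th sample and $V=V_1\cup\dots\cup V_N$. A \textbf{tuple} is a set $I=\{I_1,\dots,I_N\}$ with $I_i\in V_i$. Its centroid and its gain are
\[
\bar X_I=\frac1N\sum_{v\in I}X_v,\qquad g_I=\sum_{i<j}\langle X_{I_i},X_{I_j}\rangle .
\]
The barycenters are exactly the measures $S^{-1}\sum_I\pi_I\delta_{\bar X_I}$ in which the \textbf{plan} $\pi$ solves
\begin{equation}\label{eq:LP}
\max_{\pi\ge0}\ \sum_I\pi_Ig_I\qquad\text{subject to}\qquad\sum_{I\ni v}\pi_I=1\quad\text{for all }v\in V
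\end{equation}
(see \cite{AC} and Le Gouic and Loubes \cite[Theorem 8]{LL}). We write $\pi(H)=\sum_{I\in H}\pi_I$ for a family $H$ of tuples. A plan has total mass $S$, and $\pi_I\le1$ for all $I$.

\subsection{Sparsity of OT-Barycenters}
The constraints in \eqref{eq:LP} have rank $N(S-1)+1$, so some barycenter has at most that many atoms (Anderes et al.\ \cite{ABM}; see Friesecke and Penka \cite{FP} for general costs). Since all right-hand sides are equal, one may hope that the program is highly degenerate and that far fewer atoms are needed. For $N=2$, Birkhoff's theorem indeed gives a barycenter that is uniform on $S$ points. On the strength of simulations, it is conjectured in \cite[Section 4.1]{HMZ} that this persists for all $N$. The Stochastic-Uniform-Approximation (SUA) algorithm proposed there treats the conjecture as valid in practice, and accordingly works with $S$ atoms instead of $N(S-1)+1$.

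As a statement about all inputs the conjecture is false. Following an example of Friesecke \cite{Fr} for a different cost, Emami and Pass \cite{EP} found three planar measures on three points without a uniform three-point barycenter. They also showed that the conjecture is true for $S=2$, as it is for $D=1$, and they observed only one failure in several thousand small random instances. Borgwardt and Patterson \cite{BP} proved that finding a barycenter of prescribed sparsity is NP-hard, and Portales et al.\ \cite{PPC} gave statistical guarantees for optimisation over a prescribed number of atoms. These results do not locate the support size of a typical resampled barycenter in the range from $S$ to $NS$. In particular, they leave open whether a fixed multiple of $S$ would do.

\subsection{Our Approach}
We consider a case that looks favourable for sparsity, in which all data measures coincide:
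\[
\mu_1=\dots=\mu_N=\mu,\qquad\text{the standard Gaussian measure on }\R^D.
\]
This is assumed throughout, and all sample points are independent. Finitely supported data measures are treated in Remark~\ref{rem:finite}.

Our main result is that in high dimension the support size lies at the upper end of the range. Let $K_{\min}$ be the least number of atoms of a barycenter. If $N$ is a sufficiently large constant, $S\to\infty$ and $D/\log^3S\to\infty$, then with probability tending to one
\begin{equation}\label{eq:main}
\Big(1-\frac{40\log\log N}{\log N}\Big)NS\ \le\ K_{\min}\ \le\ N(S-1)+1
\end{equation}
(Theorem~\ref{thm:high}). The conjecture would improve the bound of \cite{ABM} by a factor of about $N$. By \eqref{eq:main}, no improvement by any fixed factor greater than one holds for all large $N$ and all dimensions, even if it is only required with high probability.

The proof compares two exponential quantities. We show that a dual solution of \eqref{eq:LP} is nearly constant on each sample. This confines the bulk of an optimal plan to a pool of $O(NS\log N)$ tuples, taken from a short list of pools. A subfamily with $(1-\varepsilon)NS$ members then has to satisfy about $\varepsilon NS$ marginal constraints by coincidence. The probability of this is at most $N^{-c\varepsilon NS}$, which outweighs the number of subfamilies.

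In fixed dimension, including the plane, we obtain a qualitative result by a different method. If $D\ge3$ and $S\ge3$, or if $D=2$ and $S$ is large enough, then the mass of the heaviest atom of the barycenter tends to zero as $N\to\infty$ (Theorem~\ref{thm:fixed}). So although the bound of \cite{HMZ} on the error of the objective value is uniform in $N$, the support size is not.

\bigskip
\textbf{Population Barycenters.} The limit $N\to\infty$ leads to the barycenters of the law of $\mu_1^S$. On the line this barycenter is uniform on the $S$ expected order statistics; see Bigot et al.\ \cite{BGKL} and Peng et al.\ \cite{PSWG} for the resulting bias. The classical regularity results derive absolute continuity of a barycenter from that of the inputs (\cite{AC}; Kim and Pass \cite{KP}). Here every input has $S$ atoms and, in the cases above, the limit has none. Our proof combines rotation invariance with the description of semi-discrete transport by power diagrams (Aurenhammer et al.\ \cite{AHA}).

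\bigskip
\textbf{Random Assignments and Random Matrices.} The integer version of \eqref{eq:LP} with independent costs has been studied by Martin et al.\ \cite{MMR} and by Frieze and Sorkin \cite{FS}, among others. Our question concerns the degeneracy of its linear relaxation, and we borrow tools from random matrix theory. Letting some rows determine a vector and testing it on the others goes back to Koml\'os \cite{Ko}. The anticoncentration step is the antichain argument of Erd\H{o}s \cite{Er}, and nets built by random rounding are used by Livshyts \cite{Li}. The scale $\log^3S$ for the dimension also occurs for sparse random geometric graphs (Bubeck et al.\ \cite{BDER}).

\subsection{Outline}
Section~\ref{sec:costs} collects three estimates on the random program \eqref{eq:LP}. Section~\ref{sec:high} proves \eqref{eq:main}, and Section~\ref{sec:fixed}, which can be read independently, deals with fixed dimension. Section~\ref{sec:outlook} discusses what remains open. The auxiliary results are proved in the Appendix.

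\section{Random Multi-Marginal Transport}\label{sec:costs}
In this section and the next,
\begin{equation}\label{eq:regime}
N\ge3\text{ is fixed},\qquad S\to\infty,\qquad D=D(S)\text{ satisfies }D/\log^3S\to\infty .
\end{equation}
The symbols $o(\cdot)$ and $O(\cdot)$ now refer to this limit and may depend on $N$, whereas $C,C_1,\dots$ are absolute constants. An event holds \emph{with high probability} if its probability tends to one.

Let $\bar\Phi$ be the standard normal tail function. Define $z$ by $\bar\Phi(z)=S^{1-N}$ and put $h=-\bar\Phi'(z)/\bar\Phi(z)$. The \textbf{cost} of a tuple is
\[
c_I=h\bigg(z-\frac{g_I}{\sqrt{D\binom N2}}\bigg),
\]
so the optimal plans are those that minimise $\sum_I\pi_Ic_I$. The normalisation is chosen so that a vertex lies in about $e^t$ tuples of cost at most $t$. For $\phi:V\to[-\infty,\infty)$ write
\[
\phi(I)=\sum_{v\in I}\phi_v,\qquad\Lambda(\phi)=\prod_{i=1}^N\Big(\frac1S\sum_{v\in V_i}e^{\phi_v}\Big)=S^{-N}\sum_Ie^{\phi(I)} .
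\]
We call $\phi$ \textbf{feasible} if $\phi(I)\le c_I$ for all $I$, and \textbf{admissible} if its values lie in $[-N^2,N^2]\cup\{-\infty\}$. A family of tuples is \textbf{tame} if any two of its members share at most one vertex and no vertex lies in more than $\Delta=(D/\log^3S)^{1/4}$ members. Finally, let $\G$ be the event that
\begin{equation}\label{eq:G}
\big|D^{-1}\langle X_u,X_v\rangle-\mathbf 1_{u=v}\big|\le\eta:=5\sqrt{\log S/D}\qquad\text{for all }u,v\in V .
\end{equation}
The next result says that, for our purposes, the cheap tuples behave like a Poisson process.

\begin{theorem}\label{thm:costs}
Under \eqref{eq:regime} the event $\G$ holds with high probability. Moreover, the following statements hold, with error terms that are uniform in the deterministic $\phi$ and $H$.
\begin{enumerate}
\item[(i)] If $\phi$ is admissible and $H$ is tame, then
\[
\P\big(\G,\ c_I\le\phi(I)\text{ for all }I\in H\big)\le\prod_{I\in H}S^{1-N}e^{\phi(I)+o(1)} .
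\]
\item[(ii)] If $\phi$ is admissible, then $\P(\G,\ \phi\text{ is feasible})\le\exp(-S\Lambda(\phi)+o(S))$.
\item[(iii)] With high probability, the family $\{I:c_I\le N^3\}$ can be made tame by deleting $o(S)$ members.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app}. Summing (i) over all tame families of size $K=O(S)$ gives
\begin{equation}\label{eq:count}
\P\big(\G,\ \{I:c_I\le\phi(I)\}\text{ contains a tame family of size }K\big)\le e^{o(S)}\Big(\frac{eS\Lambda(\phi)}K\Big)^K .
\end{equation}

\section{Support of the Empirical Barycenter}\label{sec:high}
We can now state our main result. Put $\varepsilon_N=40\log\log N/\log N$.

\begin{theorem}\label{thm:high}
There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$ be fixed, let $S\to\infty$ and $D/\log^3S\to\infty$, and let the samples be standard Gaussian. Then with high probability every barycenter of $\mu_1^S,\dots,\mu_N^S$ has at least
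\[
(1-\varepsilon_N)NS
\]
atoms that have mass at least $N^{-5}S^{-1}$ each and mutual distances at least $\sqrt{D/N}$.
\end{theorem}

\begin{remark}
On $\G$ every centroid has norm $(1+o(1))\sqrt{D/N}$. The atoms in the theorem are therefore separated on the scale of the whole barycenter, and do not arise from splitting $S$ atoms into tight clusters.
\end{remark}

\begin{remark}
Almost surely the centroids are distinct, so that $K_{\min}\ge S$. Hence there is an absolute $c>0$ such that, for every $N$ in \eqref{eq:regime}, $cNS\le K_{\min}\le NS$ with high probability.
\end{remark}

\begin{remark}\label{rem:finite}
The data measures in \cite{HMZ} are finitely supported. Let each $\mu_i$ be uniform on its own $M$ independent standard Gaussian points. With probability at least $1-NS^2/M$ no point is drawn twice, and given this event the resamples are independent Gaussian samples. So Theorem~\ref{thm:high} holds for these random data measures if $M/S^2\to\infty$.
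\end{remark}

The proof rests on two lemmas, both proved in Appendix~\ref{app}. The first describes where an optimal plan puts its mass. The size of the net in it is the essential point: a net with $N^{cNS}$ elements would be too large to give $\varepsilon_N\to0$.

\begin{lemma}\label{lem:net}
Assume \eqref{eq:regime} with $N$ sufficiently large. There is a deterministic set $\mathcal N$ of at most $(C\log N)^{NS}$ functions $\phi:V\to[-N^2,N^2]$, each satisfying
\begin{equation}\label{eq:net}
\Lambda(\phi)\le CN\log N,\qquad\max_i\frac1S\sum_{v\in V_i}e^{\phi_v}\le2,\qquad\#\{v:|\phi_v|>\tfrac12\}\le N^{2/3}S,
\end{equation}
such that the following holds with high probability. For every optimal plan $\pi$ there are $\phi\in\mathcal N$ and a tame family $H$ such that $c_I\le\phi(I)$ and $\pi_I\ge N^{-5}$ for all $I\in H$, and
\begin{equation}\label{eq:mass}
\pi(H)\ge(1-2N^{-3})S,\qquad\pi\big(\{I\in H:c_I>\sqrt N\}\big)\le\frac{10S\log N}{\sqrt N}.
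\end{equation}
\end{lemma}

The second lemma shows that a small family of cheap tuples is unlikely to satisfy the marginal constraints, even approximately. Put $\beta=N^{-1/5}$. Call a family $H$ \textbf{$(\phi,\gamma,\kappa)$-balanced} if there are weights $w_I\ge0$, $I\in H$, at least $\kappa S$ of which are at least $3\gamma$, and a set $R$ of at least $(1-\beta)NS$ vertices, such that
\[
|\phi_v|\le\frac12\quad\text{and}\quad\Big|\sum_{I\in H,\,I\ni v}w_I-1\Big|\le\gamma\qquad\text{for all }v\in R .
\]

\begin{lemma}\label{lem:balance}
Assume \eqref{eq:regime} and fix $\gamma>0$ and $\kappa\ge1/2$. Let $\phi:V\to[-N^2,N^2]$ satisfy the second inequality in \eqref{eq:net}, and let $K\le NS$. The probability that $\G$ holds and $\{I:c_I\le\phi(I)\}$ contains a tame $(\phi,\gamma,\kappa)$-balanced family of size $K$ is at most
\begin{equation}\label{eq:balance}
e^{o(S)}\,\frac{(2S\Lambda(\phi))^K}{K!}\binom{3NS}K\Big(\frac e\beta\Big)^{\beta NS}Q(\kappa)^{((1-\beta)NS-K)/2},
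\end{equation}
uniformly in $\phi$ and $K$, where $Q(\kappa)=\min(0.95,C/\sqrt\kappa)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Suppose that $\G$ and the conclusion of Lemma~\ref{lem:net} hold. Given a barycenter, take a corresponding optimal plan $\pi$, and take $\phi$ and $H$ from that lemma. Each $\bar X_I$ with $I\in H$ is an atom of mass at least $N^{-5}S^{-1}$. Distinct $I,J\in H$ share at most one vertex, so by \eqref{eq:G}
\[
\|\bar X_I-\bar X_J\|^2\ge\big(2(N-1)-o(1)\big)D/N^2\ge D/N .
\]
It remains to exclude $|H|\le(1-\varepsilon_N)NS$. Assume this inequality, and let $n$ be the number of $I\in H$ with $\pi_I\ge N^{-2}$. For any family $H'$ the deficits $1-\sum_{I\in H',I\ni v}\pi_I$ are nonnegative, and their average over $v\in V$ is $1-\pi(H')/S$.

\textbf{Case 1:} $n\ge N^{1/4}S$. Put $\gamma=N^{-2}/3$. By \eqref{eq:mass} and Markov's inequality, the deficit of $H$ exceeds $\gamma$ on a fraction at most $6/N$ of the vertices. By \eqref{eq:net}, $|\phi_v|>1/2$ on a fraction at most $N^{-1/3}$. For large $N$ the family $H$ is therefore $(\phi,\gamma,N^{1/4})$-balanced.

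We sum \eqref{eq:balance} over $\phi\in\mathcal N$ and $K\le(1-\varepsilon_N)NS$, using $(NS)^K/K!\le e^{NS}$, $\binom{3NS}K\le8^{NS}$ and $(e/\beta)^\beta\le e$. The probability that Case 1 occurs for some optimal plan is then at most
\[
e^{o(S)}\Big(C_1(\log N)^2N^{-(\varepsilon_N-\beta)/16}\Big)^{NS}\le e^{o(S)}\Big(\frac{C_2}{\sqrt{\log N}}\Big)^{NS},
\]
which tends to zero if $N$ is large enough.

\textbf{Case 2:} $n<N^{1/4}S$. Let $H'=\{I\in H:\pi_I\ge N^{-2},\ c_I\le\sqrt N\}$. Since $|H|\le NS$, \eqref{eq:mass} gives $\pi(H')\ge(1-11\log N/\sqrt N)S$. Put $\gamma=N^{-1/4}/12$. The members of $H'$ of weight less than $3\gamma$ carry mass at most $S/4$. The others carry mass at least $S/2$, so there are at least $S/2$ of them. The deficit of $H'$ exceeds $\gamma$ on a fraction at most $132N^{-1/4}\log N\le\beta$ of the vertices.

Thus $H'$ is $(\phi',\gamma,1/2)$-balanced for the constant function $\phi'=N^{-1/2}$. Also $c_I\le\phi'(I)$ on $H'$, and $\Lambda(\phi')=e^{\sqrt N}$. Summing \eqref{eq:balance} over $K\le N^{1/4}S$ bounds the probability that Case 2 occurs for some optimal plan by
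\[
e^{o(S)}\exp\big(C_3(N^{3/4}+N^{4/5}\log N)S\big)\,0.95^{NS/4}.
\]
This also tends to zero if $N$ is large enough.
\end{proof}

\section{Many Measures in Fixed Dimension}\label{sec:fixed}
We now fix $D$ and $S$ and let $N\to\infty$, writing $\widehat F_N$ for $\widehat F$. Its population counterpart is
\[
\bar F(\nu)=\E\,W_2^2(\mu_1^S,\nu).
\]

\begin{theorem}\label{thm:fixed}
There is an absolute constant $S_0$ with the following property. Let the samples be standard Gaussian, and suppose that either $D\ge3$ and $S\ge3$, or $D=2$ and $S\ge S_0$. Then no minimiser of $\bar F$ has an atom. Moreover, almost surely, every sequence of probability measures $\nu_N$ with $\widehat F_N(\nu_N)-\min\widehat F_N\to0$ satisfies
\[
\max_{y\in\R^D}\nu_N(\{y\})\longrightarrow0\qquad(N\to\infty).
\]
\end{theorem}

\begin{remark}
In particular $K_{\min}\to\infty$ almost surely. Also, for each fixed $K$ the best measure with $K$ atoms misses $\min\widehat F_N$ by an amount whose lower limit is almost surely positive. This applies to the output of SUA with any fixed number of repeats, whatever its initialisation and step sizes.
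\end{remark}

\begin{remark}
If $S\le2$ or $D=1$, there is always a barycenter that is uniform on $S$ points \cite{EP}. The hypotheses on $(D,S)$ are thus necessary, except possibly for finitely many values of $S$ in the plane.
\end{remark}

All rotations of a minimiser are minimisers, and the next lemma exploits this. Let $P:\R^D\to\R^2$ be the projection onto the first two coordinates. A \emph{sector} is a closed planar region bounded by two rays with a common apex. The proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:sector}
Let $D\ge2$ and $S\ge3$. Let $\nu$ minimise $\bar F$, let $\bar\nu$ be the average of $O_\#\nu$ over the orthogonal group, and put $\bar\sigma=P_\#\bar\nu$. Then $\bar\nu$ minimises $\bar F$, $\nu(\{0\})=0$, the measure $\bar\sigma$ charges no line, and
\[
r:=\sup\{t:\bar\sigma(y_1>t)>1/S\}>0 .
\]
If $A$ is a sector with $\bar\sigma(A)=1/S$ whose apex has norm less than $r$, then its angle is less than $\pi$ and
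\begin{equation}\label{eq:sandwich}
(PO)_\#\nu(\inter A)\le\frac1S\le(PO)_\#\nu(A)\qquad\text{for every orthogonal matrix }O .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $\nu$ be a minimiser, $\sigma=P_\#\nu$, and let $A$ be as in Lemma~\ref{lem:sector}. Let $R_t$ be the rotation of the plane about the origin by the angle $t$. Call $y\in\partial A$ \emph{crossing} if $R_ty\in\inter A$ and $R_{-t}y\notin A$ for all small $t>0$. If $\sigma$-almost every point of $\partial A$ is crossing, then dominated convergence and \eqref{eq:sandwich} give
\[
\sigma(A)=\lim_{t\downarrow0}(R_t)_\#\sigma(\inter A)\le\frac1S\le\lim_{t\downarrow0}(R_{-t})_\#\sigma(A)=\sigma(\inter A).
\]
Hence
\begin{equation}\label{eq:cross}
\text{if $\sigma$-almost every point of $\partial A$ is crossing, then }\sigma(\partial A)=0 .
\end{equation}

\textbf{Step 1: $\sigma$ has no atom $a$ with $0<\|a\|<r$.} The rotation invariant measure $\bar\sigma$ charges $\{\|y\|>\|a\|\}$, and hence every sector with apex $a$ and positive angle. Consider the sectors with apex $a$ and $\bar\sigma$-mass $1/S$ that contain the direction $R_{\pi/2}a$ in their interior. They form a continuous one-parameter family along which both sides turn strictly monotonically. Only countably many rays from $a$ carry $\sigma$-mass outside $a$, so some member $A$ of the family has $\sigma(\partial A\setminus\{a\})=0$. As its angle is less than $\pi$, the apex is crossing, and \eqref{eq:cross} gives $\sigma(\{a\})=0$.

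If $D\ge3$, any nonzero atom of $\nu$ can be rotated so that its projection has norm in $(0,r)$. The rotated measure is a minimiser with the same $\bar\nu$. So Step 1 and $\nu(\{0\})=0$ show that $\nu$ is atomless.

\textbf{Step 2: the plane.} Here $\sigma=\nu$. By convexity of $W_2^2$ and optimality of $\bar\nu$,
\[
W_2^2(\mu,\bar\nu)\le\bar F(\bar\nu)\le\E\,W_2^2(\mu_1^S,\mu),
\]
which tends to zero as $S\to\infty$. Since $\mu(1<\|y\|<3)>1/2$, we can choose $S_0$ such that, for $S\ge S_0$ and every minimiser,
\[
\bar\nu(y_1>8)>1/S,\qquad\bar\nu(y_1>1,\,y_2>0)>1/S,\qquad\bar\nu(1<\|y\|<3)>1/2 .
\]
Then $r\ge8$, and by Step 1 all atoms of $\nu$ have norm at least $8$. Suppose that there is one. After a rotation it lies on the positive horizontal axis. For $0<s<1$ let $A_s$ be the sector of $\bar\nu$-mass $1/S$ that has apex $(s,0)$ and opens anticlockwise from the side $[s,\infty)\times\{0\}$. Its angle $\alpha$ is less than $\pi/2$. Let $\ell_s$ be its other side.

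We claim that a point $b$ with $\|b\|\ge8$ lies on at most one $\ell_s$. Put $p=s\sin\alpha\in(0,1)$. The point of $\ell_s$ with norm $\rho\ge s$ has polar angle $\alpha-\arcsin(p/\rho)$. So the circle of radius $\rho>0$ about the origin meets $A_s$ in an arc of angle
\[
\big(\alpha-\arcsin\min(1,p/\rho)\big)_+ .
\]
If $b\in\ell_s$, then $\alpha=\arg b+\arcsin(p/\|b\|)$, so $p$ determines $\alpha$ and $s$. Suppose that two such rays have parameters $p<p'$. In passing from $p$ to $p'$ the arc grows by at most $(p'-p)/7$ for every $\rho$, and by at most $(p'-p)(1/7-1/3)$ for $1<\rho<3$. Its $\bar\nu$-average therefore changes by at most $(p'-p)(1/7-1/6)<0$. This is impossible, as both sectors have mass $1/S$, and the claim follows.

Thus only countably many $\ell_s$ contain an atom of $\nu$. The atomless part of $\nu$ charges only countably many lines, so $\nu(\ell_s)=0$ for some $s$. All points of $\partial A_s\setminus\ell_s$ are crossing, and one of them is an atom. This contradicts \eqref{eq:cross}.

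\textbf{Step 3: finite $N$.} We use a consistency argument in the manner of \cite[Theorem 3]{LL}. For $x\in(\R^D)^S$ put $\xi_x=S^{-1}\sum_k\delta_{x_k}$. For every $\nu$ with finite second moment, the map $x\mapsto W_2(\xi_x,\nu)$ is $1$-Lipschitz. Hence $|\widehat F_N(\nu)^{1/2}-\bar F(\nu)^{1/2}|$ is bounded by the $W_2$ distance on $(\R^D)^S$ between the empirical law of the $N$ samples and $\mu^{\otimes S}$. This bound does not depend on $\nu$ and tends to zero almost surely.

On that event, any sequence as in the theorem satisfies $\bar F(\nu_N)\to\inf\bar F$. It has bounded second moments and is therefore tight. Its weak limit points minimise $\bar F$, because $\bar F$ is weakly lower semicontinuous by Fatou's lemma. If infinitely many $\nu_N$ had an atom of mass at least $\varepsilon>0$, these atoms would be bounded by tightness, and some limit point would have an atom. This has been excluded.
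\end{proof}

\section{Conclusion and Outlook}\label{sec:outlook}
Resampling makes the weights of the inputs equal, but this need not make their barycenter sparse. For many Gaussian samples in high dimension, nearly every marginal constraint contributes an atom of its own. The error bounds of \cite{HMZ} concern the exact empirical barycenter and are not affected by this. What our results limit is the reduction of the support size on which SUA is built. They do not say that the objective value reached by SUA is poor for practical sample sizes.

We have not optimised the constants, and the value of $N_0$ produced by the proof is very large. The true order of $1-K_{\min}/(NS)$ may well be much smaller than $\varepsilon_N$. The main open question is whether $K_{\min}$ has order $NS$ in fixed dimension. Theorem~\ref{thm:fixed} gives divergence without a rate, and the proof of Theorem~\ref{thm:high} does not carry over, since it relies on the near orthogonality of the sample points.

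\appendix
\section{Auxiliary Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:costs}]
By Bernstein's inequality a given pair violates \eqref{eq:G} with probability at most $2e^{-D\eta^2/8}=2S^{-25/8}$, so $\P(\G)\to1$. We have $h\sim z\sim\sqrt{2(N-1)\log S}$ and $\eta\log S=5\Delta^{-2}\to0$. Since $-1\le(\log\bar\Phi)''\le0$,
\begin{equation}\label{eq:tail}
S^{1-N}e^{t-t^2/(2h^2)}\le\bar\Phi(z-t/h)\le S^{1-N}e^t\qquad(t\in\R).
\end{equation}

\textbf{A Gaussian comparison.} For $2\le j\le N$ put
\[
a_j=\sqrt{(j-1)\Big/\tbinom N2},\qquad s_{I,j}=\sum_{i<j}X_{I_i},\qquad Y_{I,j}=\frac{\langle X_{I_j},s_{I,j}\rangle}{\|s_{I,j}\|},\qquad Z_I=\sum_{j=2}^Na_jY_{I,j}.
\]
On $\G$ we have $\|s_{I,j}\|=\sqrt{(j-1)D}\,(1+O(\eta))$ and $Y_{I,j}=O(\sqrt{\log S})$. As $g_I=\sum_j\|s_{I,j}\|Y_{I,j}$, it follows that
\begin{equation}\label{eq:cZ}
c_I=h(z-Z_I)+o(1)\qquad\text{on $\G$, uniformly in }I .
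\end{equation}
Let $G_{uv}$ (indexed by unordered pairs of vertices) and $\zeta_v$ be further independent standard normal variables. With $\varrho$ a large multiple of $\eta$, depending only on $N$, set
\[
Y^*_{I,j}=\sqrt{\frac{1-\varrho}{j-1}}\sum_{i<j}G_{I_iI_j}+\sqrt\varrho\,\zeta_{I_j},\qquad Z_I^*=\sum_{j=2}^Na_jY^*_{I,j}=\sqrt{1-\varrho}\,U_I+\sqrt\varrho\,B_I,
\]
where $U_I=\binom N2^{-1/2}\sum_{i<j}G_{I_iI_j}$ and $B_I=\sum_ja_j\zeta_{I_j}$ are standard normal. We claim that for any family $H$ and any thresholds $t_I$,
\begin{equation}\label{eq:slepian}
\P(\G,\ Z_I\le t_I\text{ for all }I\in H)\le\P(Z^*_I\le t_I\text{ for all }I\in H),
\end{equation}
and that the same is true with $\ge t_I$ in both events.

Slepian's inequality \cite{Sl} states that both orthant probabilities of a centred Gaussian vector can only increase when the covariances increase and the variances are kept fixed. Let $\G_j$ be the event that \eqref{eq:G} holds within the first $j$ samples. Condition on the first $j-1$ samples and suppose that $\G_{j-1}$ holds. Then $(Y_{I,j})_I$ and $(Y^*_{I,j})_I$ are centred Gaussian vectors with unit variances. If $I_j\ne J_j$, both covariances between the entries $I$ and $J$ vanish. If $I_j=J_j$ and the tuples agree in a fraction $q$ of their first $j-1$ places, the covariances are $q+O(\eta)$ and $q+\varrho(1-q)$ respectively. Both equal one if $q=1$. Otherwise $1-q\ge1/N$, and the second is the larger by the choice of $\varrho$.

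Now take $j=N,N-1,\dots,2$ in turn. At stage $j$, relax $\G_j$ to $\G_{j-1}$, and condition on the first $j-1$ samples and on all $Y^*_{I,l}$ with $l>j$. This fixes every summand but the $j$-th, and Slepian's inequality allows us to replace $Y_{I,j}$ by $Y^*_{I,j}$. This proves the claim.

Put $\theta=h\sqrt{\varrho/(1-\varrho)}=O(1/\Delta)$. Since $hz\varrho\to0$, for bounded $t$ we have
\begin{equation}\label{eq:shift}
h(z-Z_I^*)\le t\quad\Longleftrightarrow\quad h(z-U_I)\le t+\theta B_I+o(1),
\end{equation}
with a deterministic and uniform error term, and likewise for the reversed inequalities.

\textbf{Proof of (i).} We may assume that all $\phi(I)$, $I\in H$, are finite. As $H$ is tame, the variables $U_I$, $I\in H$, are independent. We apply \eqref{eq:cZ}--\eqref{eq:shift}, condition on $\zeta$ and use \eqref{eq:tail}. This bounds the probability by
\[
\prod_{I\in H}S^{1-N}e^{\phi(I)+o(1)}\cdot\E\exp\Big(\theta\sum_{I\in H}B_I\Big).
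\]
If $d_v\le\Delta$ is the degree of $v$ in $H$, the expectation is at most $\exp(\theta^2\sum_vd_v^2)\le\exp(\theta^2\Delta N|H|)$. As $\theta^2\Delta\to0$, this proves (i).

\textbf{Proof of (iii).} A standard normal pair with correlation $r\in[0,1)$ has both entries at least $u>0$ with probability at most
\[
\frac{(1+r)^2}{2\pi\sqrt{1-r^2}\,u^2}\,e^{-u^2/(1+r)} .
\]
This follows by bounding the logarithm of its density by the tangent plane at $(u,u)$. There are $O(S^{2N-m})$ pairs $I,J$ with $|I\cap J|=m$, where $1\le m\le N-1$. For these, $U_I$ and $U_J$ have correlation $r_m=m(m-1)/(N(N-1))$, and $Z^*_I$ and $Z^*_J$ have correlation $r_m+O(\varrho)$. Let $u=z+O(1/z)$, and recall that $e^{-z^2/2}=O(zS^{1-N})$ and $\varrho z^2\to0$. We obtain
\begin{equation}\label{eq:pairs}
\sum_{|I\cap J|=m}\P(U_I\ge u,\ U_J\ge u)=O\Big(z^{-\frac{2r_m}{1+r_m}}\,S^{\,2N-m-\frac{2(N-1)}{1+r_m}}\Big),
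\end{equation}
and the same bound for $Z^*$. For $m=1$ this is $O(S)$. For $m\ge2$ the exponent of $S$ is at most one if and only if $2m/N\le1+r_m$, which is the true inequality $(N-m)(N-m-1)\ge0$. As $r_m>0$, the bound is then $o(S)$.

From $\{I:c_I\le N^3\}$ delete every tuple that shares two vertices with another member, or contains a vertex of degree $d_v>\Delta$ in this family. There are at most $\sum_vd_v(d_v-1)/(\Delta-1)$ tuples of the second kind. By \eqref{eq:cZ}, \eqref{eq:slepian} and \eqref{eq:pairs}, the expected number of deletions on $\G$ is $o(S)+O(S/\Delta)=o(S)$. Markov's inequality gives (iii).

\textbf{Proof of (ii).} By \eqref{eq:cZ}--\eqref{eq:shift} it suffices to bound the probability that $h(z-U_I)\ge\phi(I)+\theta B_I-o(1)$ for all $I$. Let $V'=\{v:\zeta_v\ge-\theta^{-1/2}\}$. Then
\[
\P\big(|V\setminus V'|>\sqrt\theta\,S\big)\le2^{NS}e^{-S/(2\sqrt\theta)},
\]
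which is eventually less than $e^{-S\Lambda(\phi)}$, because $\Lambda(\phi)\le e^{N^3}$. Condition on $\zeta$ with $|V\setminus V'|\le\sqrt\theta S$. For $I\subset V'$ we have $\theta B_I\ge-N\sqrt\theta$. So the event in question implies that none of the events
\[
E_I=\{h(z-U_I)<\phi(I)-o(1)\},\qquad I\subset V',
\]
occurs. By \eqref{eq:tail} their probabilities sum to $S\Lambda(\phi)+o(S)$. They are increasing events in the independent variables $G_{uv}$. For such events Janson's inequality (Riordan and Warnke \cite{RW}) bounds the probability that none occurs by
\[
\exp\Big(-\sum_I\P(E_I)+\sum_{I\sim J}\P(E_I\cap E_J)\Big),
\]
where $I\sim J$ means that $I\ne J$ and the two events involve a common variable. Here this means $2\le|I\cap J|\le N-1$, so the last sum is $o(S)$ by \eqref{eq:pairs}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Put
\[
\delta=N^{-6},\qquad L=7\log N,\qquad\tau=(3N\log N)^{-1/2},\qquad\lambda=N^{-1}\log(15eN\log N).
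\]
Let $\mathcal N$ consist of those functions $\phi=y+\lambda$, with $y\in(\tau\mathbb Z)^V$ and $\|y\|_1\le20S\sqrt{N\log N}$, that take values in $[-N^2,N^2]$ and satisfy \eqref{eq:net}. An $\ell_1$-ball of radius $tn$ about the origin of $\R^n$ contains at most $(2e(1+t))^n$ integer points. Hence $|\mathcal N|\le(C\log N)^{NS}$.

\textbf{Three events.} With high probability the following hold.
\begin{enumerate}
\item[(a)] Every feasible admissible $\phi$ has $\Lambda(\phi)\le14N\log N$.
\item[(b)] At most $\delta S$ tuples have $c_I\le-L$.
\item[(c)] For every $\phi\in\mathcal N$, each tame subfamily of $\{I:c_I\le\phi(I)\}$ has fewer than $N^2S$ members.
\end{enumerate}
For (a), there are at most $N^{4NS}$ admissible functions whose finite values are multiples of $1/N$. By Theorem~\ref{thm:costs}(ii), with high probability none of those with $\Lambda>5N\log N$ is feasible. Rounding down to this grid preserves feasibility and divides $\Lambda$ by at most $e$, and $5e<14$. For (b), apply \eqref{eq:count} to the constant function $-L/N$ with $K=\lceil3N^{-7}S\rceil$, and use Theorem~\ref{thm:costs}(iii). For (c), sum \eqref{eq:count} with $K=N^2S$ over $\mathcal N$. We now assume (a)--(c) and the conclusion of Theorem~\ref{thm:costs}(iii).

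\textbf{Truncating a dual solution.} Let $\pi$ be optimal. By linear programming duality there is a feasible $\psi\in\R^V$ with $\psi(I)=c_I$ whenever $\pi_I>0$. By adding constants with sum zero to $\psi$ on $V_1,\dots,V_N$, we arrange that its $\lceil\delta S\rceil$-th largest value on $V_i$ is the same number $t$ for all $i$. If $t\ge L$, then the function equal to $L$ on $\{\psi\ge L\}$ and to $-\infty$ elsewhere is feasible and has $\Lambda\ge(\delta e^L)^N=N^N$, contrary to (a). Hence each $V_i$ has at most $\delta S$ vertices with $\psi_v>L$. Let
\[
H_0=\{I:\pi_I>0,\ c_I>-L,\ \psi_v\le L\text{ for all }v\in I\}.
\]
By (b) and the marginal constraints, $\pi(H_0)\ge(1-(N+1)\delta)S$.

Call $v$ \emph{regular} if $\psi_v\in[-NL,L]$. All vertices of a tuple in $H_0$ are regular, so each $V_i$ has at most $(N+1)\delta S$ irregular vertices. Let $\psi'$ equal $\psi$ at regular vertices and $-NL$ elsewhere. With $-\infty$ in place of $-NL$ this function would be feasible and admissible. Since $\psi'$ takes its least value at the irregular vertices, (a) gives
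\[
\Lambda(\psi')\le(1-(N+1)\delta)^{-N}\,14N\log N\le15N\log N\le N^2 .
\]
We have $\sum_v\psi'_v=\sum_I\pi_I\psi'(I)$, and the tuples outside $H_0$ contribute at most $(N+1)\delta S\cdot N^2L\le S$ to this in absolute value. Together with Jensen's inequality this gives
\begin{equation}\label{eq:mean}
-(L+1)S\le\sum_{I\in H_0}\pi_Ic_I-S\le\sum_v\psi'_v\le S\log\Lambda(\psi')\le2S\log N .
\end{equation}
In particular $\sum_{I\in H_0}\pi_I(c_I+L)\le10S\log N$. By Markov's inequality, the second bound in \eqref{eq:mass} holds for every $H\subset H_0$.

\textbf{The dual solution is nearly constant.} For $v\in V_i$ put $x_v=\psi'_v-\log\big(S^{-1}\sum_{u\in V_i}e^{\psi'_u}\big)$. Then $|x_v|\le(N+1)L$, the average of $e^x$ on each $V_i$ is one, and
\begin{equation}\label{eq:cx}
c_I=x(I)+\log\Lambda(\psi')\le x(I)+N\lambda-1\qquad(I\in H_0).
\end{equation}
Let $f(t)=e^t-1-t$. By \eqref{eq:mean},
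\[
\sum_vf(x_v)=-\sum_vx_v=S\log\Lambda(\psi')-\sum_v\psi'_v\le10S\log N .
\]
Since $|t|\le3(\sqrt{f(t)}+f(t))$ for all real $t$, the Cauchy--Schwarz inequality gives $\|x\|_1\le19S\sqrt{N\log N}$ for large $N$.

\textbf{Random rounding.} Round each $x_v$ independently to one of the two adjacent points $y_v\in\tau\mathbb Z$, in such a way that $y_v$ has mean $x_v$. By Hoeffding's inequality, a given tuple has $y(I)<x(I)-1$ with probability at most $\exp(-2/(N\tau^2))=\delta$. By Hoeffding's lemma, $\Lambda(y)$ has mean at most $e^{N\tau^2/8}\le2$. By Markov's inequality there is thus an outcome $y$ with $\Lambda(y)\le4$ for which the tuples with $y(I)<x(I)-1$ have $\pi$-mass at most $3\delta S$.

Put $\phi=y+\lambda$. Then $\Lambda(\phi)\le60eN\log N$. Since $|y_v-x_v|\le\tau$, we have $\|y\|_1\le20S\sqrt{N\log N}$ and $|\phi_v|\le N^2$, and the average of $e^\phi$ on each $V_i$ is at most $e^{\tau+\lambda}\le2$. The last condition in \eqref{eq:net} follows from the bound on $\|y\|_1$. So $\phi\in\mathcal N$.

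Delete from $H_0$ the tuples with $y(I)<x(I)-1$. By \eqref{eq:cx} the others satisfy $c_I\le\phi(I)$. Their costs are at most $NL\le N^3$, so deleting $o(S)$ more tuples leaves a tame family. By (c), its members with $\pi_I<N^{-5}$ have mass at most $N^{-3}S$, and we delete these as well. The resulting family $H$ satisfies
\[
S-\pi(H)\le\big((N+4)\delta+o(1)+N^{-3}\big)S\le2N^{-3}S.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Being balanced does not involve the costs, and the definition applies equally to sequences of tuples. By Theorem~\ref{thm:costs}(i) and a union bound, the probability in question is at most
\[
e^{o(S)}\frac{(S\Lambda(\phi))^K}{K!}\,\P\big((I^1,\dots,I^K)\text{ is }(\phi,\gamma,\kappa)\text{-balanced}\big),
\]
where all vertices $I^l_i$ are independent, and $I^l_i=v\in V_i$ with probability proportional to $e^{\phi_v}$.

If the sequence is balanced, there are $T\subset\{1,\dots,K\}$ with $|T|\ge\kappa S$ and $R\subset\{|\phi|\le1/2\}$ with $|R|\ge(1-\beta)NS$ for which the polyhedron
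\[
\Big\{w\in\R^K:\ w_l\ge3\gamma\mathbf 1_{l\in T}\text{ for all }l,\quad1-\gamma\le\sum_{l:\,v\in I^l}w_l\le1+\gamma\text{ for all }v\in R\Big\}
\]
is nonempty. It lies in an orthant and so has an extreme point. That point is determined by $K$ linearly independent tight constraints, chosen from at most $3NS$. The number of choices for $T$, $R$ and the labels of these constraints is at most
\[
2^K(e/\beta)^{\beta NS}\binom{3NS}K .
\]
Fix one such choice. We bound the probability that the chosen constraints are independent and determine a point $w$ of the polyhedron.

At most $K$ vertices label a chosen constraint. Group the other vertices of $R$, in a fixed way, into disjoint pairs that each lie within one $V_i$. This gives at least $((1-\beta)NS-K-N)/2$ pairs. Now reveal every $I_i^l$, except that when it falls into a pair, reveal only the pair. This determines the chosen constraints, and hence $w$. We may assume that $w_l\ge3\gamma$ for $l\in T$, as the conditional probability is zero otherwise. The remaining choices within pairs are conditionally independent. Since $|\phi|\le1/2$ on $R$, each of the two outcomes of such a choice has probability in $[1/4,3/4]$.

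Consider a pair $\{v,v'\}$ that is hit by $n$ of the tuples $I^l$, $l\in T$, and condition also on the choices with $l\notin T$. The subsets of these $n$ tuples whose assignment to $v$ satisfies both constraints at $v$ form an antichain, because $3\gamma>2\gamma$. An antichain with $n_k$ sets of size $k$ satisfies the LYM inequality $\sum_kn_k/\binom nk\le1$. Its probability is therefore at most
\[
q(n)=\max_{1/4\le p\le3/4}\ \max_k\binom nkp^k(1-p)^{n-k}.
\]
Here $q(0)=1$, $q(n)\le3/4$ for $n\ge1$, and $q(n)\le C_1/\sqrt{n+1}$. So the probability we seek is at most the expectation of the product of the numbers $q(n)$ over all pairs.

These counts $n$ do not involve $w$. They are multinomial within each $V_i$ and independent for different $i$, and a given tuple hits a given pair with probability at least $2e^{-1/2}/(2S)\ge1/(2S)$. A multinomial vector is a vector of independent Poisson variables with the same means, conditioned on their sum being $|T|$. That event has probability at least $1/(e\sqrt{|T|})$. At the price of a factor $(e\sqrt{NS})^N=e^{o(S)}$ we may thus take the counts to be independent Poisson variables with means at least $\kappa/2$. Such a variable satisfies
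\[
\E\,q(n)\le1-\tfrac14(1-e^{-1/4})<0.95,\qquad\E\,q(n)\le C_1\Big(\E\frac1{n+1}\Big)^{1/2}\le C_1\sqrt{2/\kappa}.
\]
Each pair therefore contributes a factor of at most $Q(\kappa)$. Absorbing $Q(\kappa)^{-N/2}$ into $e^{o(S)}$ gives \eqref{eq:balance}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sector}]
For $x\in(\R^D)^S$ put $\xi_x=S^{-1}\sum_k\delta_{x_k}$. Let $\Gamma(\nu,x)$ be the maximum of $\E\langle Y,Z\rangle$ over the couplings of $Y\sim\nu$ and $Z\sim\xi_x$. Then $W_2^2(\xi_x,\nu)$ is the sum of the two second moments minus $2\Gamma(\nu,x)$. The function $\Gamma$ is continuous in $x$ and $W_2$-continuous in $\nu$. By duality it is an infimum of affine functions of $\nu$. With $dO$ the Haar probability measure, we therefore have
\begin{equation}\label{eq:affine}
\Gamma(\bar\nu,x)\ge\int\Gamma(O_\#\nu,x)\,dO .
\end{equation}
Every $O_\#\nu$ minimises $\bar F$ and has the same second moment as $\bar\nu$. Integrating \eqref{eq:affine} against $\mu^{\otimes S}$ shows that $\bar\nu$ is a minimiser and that equality holds for almost every $x$. By continuity, \emph{equality holds in \eqref{eq:affine} for every $x$}. Note also that outside the origin $\bar\nu$ is a mixture of uniform measures on spheres, and that this part charges no hyperplane.

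\textbf{Fans.} Divide the plane into sectors $A_1,\dots,A_S$ with common apex $a$ and angles in $(0,\pi)$, and let $u_1,\dots,u_S$ be the unit directions of their sides. The polygon $\{y:\langle y,u_k\rangle\le1\text{ for all }k\}$ has $S$ corners $x_1,\dots,x_S$. They can be numbered so that $x_k$ maximises $\langle x_l,y-a\rangle$ over $l$ exactly when $y\in A_k$. Regard them as points of the first coordinate plane of $\R^D$. For every $\nu'$ with finite second moment,
\begin{equation}\label{eq:fan}
\Gamma(\nu',x)\le\int\max_k\langle x_k,Py-a\rangle\,d\nu'(y)+\frac1S\sum_k\langle x_k,a\rangle .
\end{equation}
A coupling attains the right-hand side if and only if it pairs each $x_k$ only with points of $P^{-1}A_k$.

\textbf{No atom at the origin.} Suppose that $m=\bar\nu(\{0\})=\nu(\{0\})>0$. Let $x^0$ be the polygon that belongs to $S$ congruent sectors with apex $0$. A coupling of $\bar\nu$ and $\xi_x$ is described by functions $f_k\ge0$ with $\sum_kf_k=1$ and $\int f_k\,d\bar\nu=1/S$. Each open sector has $\bar\sigma$-mass $(1-m)/S$. So for $x=x^0$ and $\nu'=\bar\nu$ the bound \eqref{eq:fan} is attained, and every optimal coupling has $f_k(0)=1/S$.

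The families $(f_k)$ form a weak-$*$ compact subset of $L^\infty(\bar\nu)^S$ that does not depend on $x$. The objective is jointly continuous in $(f,x)$, and $f_k(0)$ is continuous in $f$. Hence there is a neighbourhood $\mathcal U$ of $x^0$ on which all optimal couplings have $f_k(0)\ge1/(2S)$. Shrinking it, we find a vector $b$ with $\langle x_1-x_2,b\rangle\ge1$ on $\mathcal U$. With $m'=m/(2S)$ and $t>0$ put
\[
\nu_t=\bar\nu+m'(\delta_{tb}+\delta_{-tb}-2\delta_0).
\]
Spreading the atom independently of its partner shows that $\Gamma(\nu_t,x)\ge\Gamma(\bar\nu,x)$ for all $x$. For $x\in\mathcal U$ we can pair $tb$ with $x_1$ and $-tb$ with $x_2$, which gains at least $m't$. Thus
\[
\bar F(\nu_t)\le\bar F(\bar\nu)+2m't^2\|b\|^2-2m't\,\mu^{\otimes S}(\mathcal U)<\bar F(\bar\nu)
\]
for small $t$, a contradiction. It follows that $\bar\sigma$ charges no line. In particular $\bar\sigma(y_1>0)=1/2>1/S$, so $r>0$.

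\textbf{Proof of \eqref{eq:sandwich}.} Let $a$ be the apex of $A$. As $\bar\sigma$ charges no line, we can extend $A=A_1$ to a division of the plane into $S$ sectors with apex $a$ and $\bar\sigma$-mass $1/S$. Every half-plane with $a$ on its boundary has mass at least $\bar\sigma(y_1>\|a\|)>1/S$, so all angles are less than $\pi$. For the associated polygon $x$, equality holds in \eqref{eq:fan} with $\nu'=\bar\nu$.

The right-hand side of \eqref{eq:fan} is affine in $\nu'$, and \eqref{eq:affine} is an equality. So equality holds in \eqref{eq:fan} with $\nu'=O_\#\nu$ for almost every $O$, and by continuity for every $O$. A coupling that attains it sends all the mass of $P^{-1}(\inter A)$ to $x_1$, and sends to $x_1$ only mass from $P^{-1}A$. Since $x_1$ receives mass $1/S$, this is \eqref{eq:sandwich}.
\end{proof}

\end{document}
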